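\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Solution to a Game of Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n\geq 2$ players selects a distribution on $[0,1]$ with a common prescribed mean $\mu\in(0,1)$. The players draw independently, the highest draw wins, and ties are broken uniformly. We give a short proof of the theorem of Hulko and Whitmeyer that identifies the unique symmetric equilibrium. Uniqueness follows from two kinds of deviation: putting a floor under one's draw, and playing $1$. Together they bound any symmetric equilibrium cdf from above by the candidate cdf, and equality of the means finishes the proof. One argument covers every $n$ and $\mu$, with no multipliers and no preliminary study of atoms or supports.
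\end{abstract}

\noindent\textbf{\textit{Keywords:}} Contests; Lotto Games; Bayesian Persuasion.\\
\textbf{\textit{JEL Classifications:}} C72; D82; D83

\section{Introduction}

Suppose that $n$ workshops each enter one prototype in a competition for a contract. They are equally able, so their prototypes have the same expected quality, but each workshop is free to decide how much risk to take. The best prototype gets the contract. How should the workshops gamble?

Hulko and Whitmeyer \cite{HW} model this kind of competition as a game in which $n\geq2$ players choose distributions on $[0,1]$ with mean $\mu\in(0,1)$. Their main result (Theorems 2.3 and 2.9 of \cite{HW}) is that exactly one symmetric equilibrium exists. Its cdf follows the curve $(x/(n\mu))^{1/(n-1)}$. When $\mu\leq 1/n$ it does so until all of the probability is used up. When $\mu>1/n$ it stops early, and the remaining probability sits at $1$.

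It is easy to check that this distribution is an equilibrium. The work lies in excluding every other distribution, and that is the part we simplify. Suppose that everyone plays $F$, and let one player replace her draw $X$ by $\max\{X,x\}$, restoring her mean by sometimes playing $0$ instead. If such deviations do not pay, then
\[
(n-1)\mu F(x)^n\leq\int_0^x F(t)\,dt \qquad \text{for } x<1 .
\]
This inequality keeps $F$ below the curve. A deviation to $1$ keeps $F$ below the level at which the candidate stops. Hence $F$ lies below the candidate everywhere, and since the two have the same mean they are equal.

\subsection{Applications and Discussion}

The game describes risk-taking in contests. It also describes competitive persuasion, in the sense of Kamenica and Gentzkow \cite{KG}, among senders with independent binary qualities and a common prior: a draw is then a posterior belief. The work closest to \cite{HW} is that of Au and Kawai \cite{AK}, who obtain the unique symmetric equilibrium in that setting through the linear structure of the equilibrium payoff function. The two-player case appears in Boleslavsky and Cotton \cite{BC}. It is also one of the Captain Lotto games solved by Hart \cite{Hart16}, for which Amir \cite{Amir} studies uniqueness.

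The version with no upper bound on the draws is older. See Bell and Cover \cite{BellCover} and Hart \cite{Hart08} for two players, and Myerson \cite{Myerson}, Wagman and Conitzer \cite{WC}, and Fang and Noe \cite{FN} for many. Liu et al.\ \cite{Liu} allow unequal means. Related models are studied by Spiegler \cite{Spiegler}, Alpern and Howard \cite{AH}, and Whitmeyer \cite{W}.

The $n$-player uniqueness proofs known to us work out the shape of an unknown equilibrium piece by piece. They exclude atoms below the upper bound, show that the winning probability is affine on the support, locate the support, and solve for the constants. In \cite{HW} this takes two lemmata on atoms, a variational argument, and three further lemmata on the lower endpoint and the weight on $1$. A supporting line can replace the variational argument, as in Lemma 1 of \cite{Liu}, but one must still identify the line and the set on which it touches the payoff function. The proof below omits these steps. It uses no indifference condition and derives only upper bounds on $F$.

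Several ingredients are borrowed. Verifying the equilibrium by a linear bound on the winning probability is standard \cite{BellCover,Myerson}. Mixing with $0$ to meet the mean constraint, and turning a pointwise bound into an equality by integrating, are familiar from the two-player game \cite{BellCover,Hart08}. Our deviation to $1$ is the one in Lemma 2.4 of \cite{HW}. The passage from the integral inequality to a pointwise bound is an instance of Bihari's nonlinear Gronwall inequality \cite{Bihari}, and we prove the case we need directly. What we have not found in earlier work is the use of the floor $\max\{X,x\}$ to replace the structural analysis by that single inequality. No result from the cited papers is assumed.

\subsection{Formulating the Problem}

Fix an integer $n\geq2$ and a number $\mu\in(0,1)$.

\begin{definition}
A \emph{strategy} is a probability distribution on $[0,1]$ with mean $\mu$. We identify it with its right-continuous cdf $F$.
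\end{definition}

The players draw independently from their strategies, and the winner is chosen uniformly from those with the highest draw. A player's payoff is her probability of winning. A lottery over strategies yields a distribution with mean $\mu$, so mixing adds nothing.

Suppose that players $2,\dots,n$ use $F$. For a $[0,1]$-valued random variable $Y$ of \emph{any} mean, independent of their draws, let $u_F(Y)$ be the probability that player $1$ wins with $Y$. If $Y$ has cdf $F$, then $u_F(Y)=1/n$ by symmetry. Thus $F$ is a \emph{symmetric equilibrium} if and only if $u_F(Y)\leq 1/n$ whenever $\E Y=\mu$.

\begin{remark}
If $b=F(1-)$ is the probability of a draw below $1$, then
\begin{equation}\label{top}
u_F(1)=\frac{1+b+\dots+b^{n-1}}{n}.
\end{equation}
\end{remark}

Indeed, we may break ties by a uniformly random priority order. The number $k$ of rivals ahead of player $1$ is uniform on $\{0,\dots,n-1\}$, and she wins with the value $1$ exactly when those $k$ rivals all draw below $1$.

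\section{The \texorpdfstring{$n$}{n}-Player Game}

We begin with two lemmata. The first says that a player can afford a random variable whose mean is too high, provided she uses it only part of the time. The second applies this to a draw with a floor under it. Throughout, put
\[
P(x)=\Big(\frac{x}{n\mu}\Big)^{1/(n-1)},\qquad x\geq0 .
\]

\begin{lemma}\label{dilute}
If $F$ is a symmetric equilibrium and $\E Y\geq\mu$, then $u_F(Y)\leq \E Y/(n\mu)$.
\end{lemma}

\begin{proof}
Play $Y$ with probability $\mu/\E Y$ and $0$ otherwise. This has mean $\mu$ and earns at least $(\mu/\E Y)\,u_F(Y)$, which therefore cannot exceed $1/n$.
\end{proof}

\begin{lemma}\label{floor}
If $F$ is a symmetric equilibrium, then $F\leq P$ on $(0,1)$.
\end{lemma}

\begin{proof}
Let $X_1,\dots,X_n$ be independent draws from $F$, let $x\in(0,1)$ be a continuity point of $F$, and let player $1$ replace $X_1$ by $Y=\max\{X_1,x\}$. If any of the $n$ draws exceeds $x$, the set of players with the highest value does not change. If all are below $x$, which has probability $F(x)^n$, her chance of winning rises from $1/n$ to $1$. Hence
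\[
u_F(Y)=\frac1n+\frac{n-1}{n}F(x)^n,
\qquad\text{while}\qquad
\E Y=\mu+\int_0^xF(t)\,dt .
\]
By Lemma \ref{dilute},
\begin{equation}\label{key}
(n-1)\mu F(x)^n\leq\int_0^xF(t)\,dt .
\end{equation}
Continuity points are dense and $F$ is right-continuous, so \eqref{key} holds for every $x\in(0,1)$.

Let $M=\sup_{0<x<1}F(x)/P(x)$. This is finite: the right side of \eqref{key} is at most $xF(x)$, which gives $(F/P)^{n-1}\leq n/(n-1)$. Using \eqref{key} again,
\[
(n-1)\mu F(x)^n\leq M\int_0^xP(t)\,dt=M(n-1)\mu P(x)^n .
\]
Dividing by $(n-1)\mu P(x)^n$ and taking the supremum yields $M^n\leq M$. Therefore $M\leq1$.
\end{proof}

Now let $\beta$ be the largest number in $[0,1]$ such that
\begin{equation}\label{beta}
\mu\,(1+\beta+\dots+\beta^{n-1})\leq1 .
\end{equation}

\begin{theorem}[Hulko and Whitmeyer]\label{main}
For every $n\geq2$ and $\mu\in(0,1)$, the game has exactly one symmetric equilibrium, namely
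\[
F^*(x)=\min\{P(x),\beta\}\quad\text{for } 0\leq x<1,\qquad F^*(1)=1 .
\]
\end{theorem}

\begin{proof}
\emph{$F^*$ is a strategy.} Either $\beta=1$ or \eqref{beta} is an equality, and in both cases
\begin{equation}\label{mean}
\mu(1-\beta^n)=1-\beta .
\end{equation}
Also $n\mu\beta^{n-1}\leq1$ by \eqref{beta}. So, with $U$ uniform on $[0,1]$, $F^*$ is the cdf of the random variable that equals $n\mu U^{n-1}$ if $U<\beta$ and $1$ otherwise. Its mean is $\mu\beta^n+1-\beta=\mu$.

\emph{$F^*$ is an equilibrium.} For $x<1$ we have $u_{F^*}(x)\leq F^*(x)^{n-1}\leq x/(n\mu)$. Since $F^*(1-)\leq\beta$, \eqref{top} and \eqref{beta} give $u_{F^*}(1)\leq1/(n\mu)$ as well. Averaging, $u_{F^*}(Y)\leq \E Y/(n\mu)=1/n$ whenever $\E Y=\mu$.

\emph{There is no other.} Let $F$ be a symmetric equilibrium. Lemma \ref{dilute} with $Y=1$ gives $u_F(1)\leq1/(n\mu)$, so $F(1-)\leq\beta$ by \eqref{top} and the definition of $\beta$. Together with Lemma \ref{floor}, this shows that $F\leq F^*$ on $(0,1)$. Both functions have integral $1-\mu$ over $[0,1]$. They therefore agree almost everywhere, and by right-continuity $F=F^*$.
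\end{proof}

This completes the proof of the main result. We next read off its two cases in the notation of \cite{HW}, and recover the other two theorems of that paper. Put
\[
a=1-\beta,\qquad s=n\mu\beta^{n-1},
\]
so that $P(s)=\beta$.

\subsection{\texorpdfstring{$\mu\geq\frac1n$}{Mean at least 1/n}}

The equilibrium has weight $a$ on $1$, and the rest of it is given by
\[
F^*(x)=(1-a)\Big(\frac xs\Big)^{1/(n-1)}\quad\text{for }x\in[0,s].
\]
Here $s=n\mu(1-a)^{n-1}$, and $a=\mu-\mu(1-a)^n$ by \eqref{mean}. This is Theorem 2.3 of \cite{HW}. The equation for $a$ always has the root $0$, and \eqref{beta} specifies which root is meant: $a=0$ if $\mu=1/n$, and $a$ is the unique root in $(0,1)$ if $\mu>1/n$.

The effect of adding players (Theorem 2.8 of \cite{HW}) also follows from \eqref{beta}.

\begin{corollary}
Fix $\mu\in(0,1)$. Over the integers $n>1/\mu$, the weight $a$ strictly increases with $n$ and the endpoint $s$ strictly decreases. As $n\to\infty$, the equilibrium converges weakly to the distribution with weight $\mu$ on $1$ and $1-\mu$ on $0$.
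\end{corollary}

\begin{proof}
In this range $0<\beta<1$ and $1+\beta+\dots+\beta^{n-1}=1/\mu$. Adding a term to the sum forces $\beta$ strictly down, and so $a$ strictly up. The same equation gives
\[
\frac1s=\frac1n\sum_{k=0}^{n-1}\beta^{-k}.
\]
This average strictly increases when the next, larger, term is included, and increases again when $\beta$ falls. Finally, $\beta$ stays bounded away from $1$ as $n\to\infty$, so $s=n\mu\beta^{n-1}\to0$ and $a=\mu(1-\beta^n)\to\mu$.
\end{proof}

\subsection{\texorpdfstring{$\mu<\frac1n$}{Mean below 1/n}}

Now $\beta=1$, so $a=0$ and $s=n\mu$. The equilibrium cdf is $(x/(n\mu))^{1/(n-1)}$ on $[0,n\mu]$, which is Theorem 2.9 of \cite{HW}.

\subsection{Any Positive Support}

The argument also gives Theorem 2.10 of \cite{HW}, in which the draws have no upper bound.

\begin{theorem}
Let $n\geq2$ and $\mu>0$, and let the strategies be all distributions on $[0,\infty)$ with mean $\mu$. Then $F^*=\min\{P,1\}$ is the only symmetric equilibrium.
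\end{theorem}

\begin{proof}
$F^*$ is the cdf of $n\mu U^{n-1}$, which has mean $\mu$. It is an equilibrium because $u_{F^*}(x)\leq F^*(x)^{n-1}\leq x/(n\mu)$ for all $x\geq0$. The proofs of Lemmata \ref{dilute} and \ref{floor} apply unchanged to nonnegative $Y$ of finite mean, with $(0,\infty)$ in place of $(0,1)$. Hence any symmetric equilibrium $F$ satisfies $F\leq F^*$ on $(0,\infty)$. Since $1-F$ and $1-F^*$ are right-continuous and both have integral $\mu$ over $[0,\infty)$, they are equal.
\end{proof}

\section{Brief Discussion}

The floor is useful because its effect can be computed without knowing the shape of $F$. It matters only when every player draws below it, and on that event symmetry says that the deviator would have won with probability $1/n$, whether or not there are ties. Atoms, gaps and singular parts of $F$ therefore need no separate treatment. The threshold $1/n$ needs none either, since it only determines whether $\beta=1$.

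The proof also tells a player how to exploit a mistake. If all of her rivals use the same strategy $F\neq F^*$, then she can earn strictly more than $1/n$ by mixing $0$ with either the constant $1$ or a draw from $F$ with a suitable floor.

\end{document}
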